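# THE SURVEY SIZE NEEDED TO TEST AN ORIGIN-DESTINATION MATRIX AGAINST THE LINK VOLUMES OF A CHAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the model of Spiess, a Poisson distributed sample matrix is used to test whether the true origin-destination matrix reproduces given link volumes. We ask how far the true matrix must lie from all non-negative matrices with these volumes before a test can notice. For a chain of $k$ links and a survey of about $\tau\ge k$ trips, the worst-case detectable $\ell_1$ distance is shown to be $k+k^{1/4}\tau^{1/2}$, up to a factor $k^{o(1)}$. The order is exact once $\tau\ge k^{3/2}\log^4k$. An explicit algorithm attains the upper bound, whereas the likelihood ratio test with a fixed critical value can miss distances of order $(k\tau)^{1/2}$. The term $k$ is caused by the non-negativity of trips. For every $0<\eta<1$ there is a fixed relative distance which, on long chains, no test can reliably detect from $k^{1-\eta}$ trips. The results are extended to volumes obtained from independent Poisson counts.

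## RÉSUMÉ

Nous cherchons à quelle distance des matrices non négatives compatibles avec des volumes donnés doit se trouver une matrice origine-destination pour qu'un test le détecte. Pour une chaîne de $k$ liens et une enquête poissonienne d'environ $\tau\ge k$ déplacements, cette distance vaut, dans le pire cas, $k+k^{1/4}\tau^{1/2}$ à un facteur $k^{o(1)}$ près.

## 1. Introduction

Spiess [13] estimates an origin-destination (O-D) matrix from a sample matrix and observed link volumes. He proposes the likelihood ratio statistic $Y$ for checking that the two sources agree, and simulates its null distribution on link chains. In this paper we ask the complementary question for the same networks: which disagreements can be detected at all, by any test?

Let the links of the chain be numbered $1,\dots,k$, with $k\ge2$. We identify an O-D pair $i$ with the interval of links that its trips use. Let $I$ be the set of all intervals and $n_i\in\{0,1\}^k$ the indicator vector of $i$. Given volumes $V_a>0$, a matrix $T$ is *feasible* if

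$$\sum_{i\in I}T_i\,n_i=V,\tag{1}$$

$$T_i\ge0,\qquad i\in I.\tag{2}$$

We observe independent Poisson variables $t_i$ with unknown means $T_i$. The volumes are expressed on the scale of the survey, so that $|T|=\sum_i|T_i|$ is the expected number of surveyed trips. The null hypothesis is that $T$ is feasible. A departure from it is measured by the number of trips that have to be added or removed,

$$\Delta(T)=\min\{\,|T-T'| : T'\text{ feasible}\,\}.\tag{3}$$

Consider the matrices with $\tau/2\le|T|\le\tau$. Say that a distance $\rho$ is *detectable* if, for every $V$, some test rejects with probability at most $0.1$ when $\Delta(T)=0$ and at least $0.9$ when $\Delta(T)\ge\rho$. Let $\rho(k,\tau)$ be the infimum of the detectable distances. We shall prove that, for $k$ large and $\tau\ge k$,

$$c\left(k\,e^{-C\sqrt{\log k\,\log\log k}}+k^{1/4}\tau^{1/2}\right)\le\rho(k,\tau)\le C\left(k\log^2k+k^{1/4}\tau^{1/2}\right),\tag{4}$$

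where $c,C>0$ are absolute constants. Thus a relative distance $\varepsilon=\Delta/\tau$ can be detected with $O(k\log^2k/\varepsilon+\sqrt k/\varepsilon^2)$ trips. We also show that no bound of the form $C(\varepsilon)k^{1-\eta}$, with $\eta>0$ independent of $\varepsilon$, is possible.

Known results would suggest a smaller answer. A given distribution on $k$ points can be tested with $\Theta(\sqrt k/\varepsilon^2)$ observations [11,15]. This covers the case of given marginal totals, where $\Delta$ is comparable to the total error in the margins. On a chain, (1) prescribes the difference between the trips that start and end at each node. This resembles the comparison of two unknown distributions, for which Chan, Diakonikolas, Valiant and Valiant [4] found the order $k^{2/3}/\varepsilon^{4/3}+\sqrt k/\varepsilon^2$. Identity testing in distances defined by classes of bounded functions is studied in [3].

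Nearly linear lower bounds, proved by matching moments, are known for the support size of a distribution [12] and for hypotheses given by inequalities [1]. Blanchard, Carpentier and Gutzeit [2] show that testing a Gaussian mean against an orthant is almost as hard as estimating it. We borrow moment matching from this literature. The new difficulty is that (1) consists of equalities: whatever fills the slack on a link is itself a trip and may appear in the survey. We hide these trips by repeating the moment matching over a hierarchy of trip lengths. We know of no earlier determination of $\rho(k,\tau)$.

Section 2 analyzes the distance (3). Section 3 presents the test and proves the upper bound in (4), and Section 4 proves the lower bounds. Section 5 treats the statistic $Y$, Section 6 treats observed volumes, and Section 7 concludes.

## 2. The Distance to the Feasible Set

Let $r=\sum_iT_in_i-V$ be the vector of volume errors. For $L\in\mathbb R^k$ we write $L(i)=n_i\cdot L$, and $1_A$ denotes the indicator vector of a set $A$ of links. A feasible matrix has at most $V_a$ trips that use link $a$ alone. Hence

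$$\Delta(T)\ge\sum_a\big(T_{\{a\}}-V_a\big)_+ .\tag{5}$$

Suppose, for example, that $V_a=1$, that $T_{\{a\}}=1+\varepsilon$ for all $a$, and that there are no other trips. If negative demands were allowed, a demand of $-\varepsilon$ along the whole chain would restore (1). Because of (2), however, $\Delta(T)=\varepsilon k$. The following proposition separates this effect from the imbalance at the nodes.

**Proposition 1:** For every $T\ge0$ there are a set $S$ of links and a vector $L^\circ$, with $|L^\circ(i)|\le1$ for all $i\in I$, such that

$$\Delta(T)\le2R+L^\circ\cdot r,\qquad\text{where } R=\sum_{a\in S}r_a.\tag{6}$$

Moreover, for $a\in S$ let $\ell_a$ be the total demand of the pairs that use $a$ and at least one other link of $S$. Then $0\le\ell_a\le r_a$.

**Proof:** We first remove as few trips as possible so that no link is overloaded:

$$\text{Min }|x|\quad\text{subject to}\quad\sum_ix_in_i\ge r,\quad0\le x\le T .$$

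This program is feasible, since $x=T$ is allowed. Its dual is

$$\underset{w\ge0}{\text{Max}}\quad w\cdot r-\sum_iT_i\,(w(i)-1)_+ .$$

Interval matrices are totally unimodular, so the dual has an integer optimum (see [9] for other uses of total unimodularity with link counts). If $w_a\ge2$, lowering $w_a$ by one changes the objective by $V_a\ge0$. We may therefore take $w=1_S$, and an optimal $x$ satisfies $|x|\le R$. Deleting $a$ from $S$ changes the objective by $\ell_a-r_a$, whence $\ell_a\le r_a$.

The matrix $T-x$ leaves the deficits $f=\sum_ix_in_i-r\ge0$. Put $f_0=r_0=0$. For each $\theta>0$, place a unit demand on every maximal interval of $\{a:f_a>\theta\}$, and integrate over $\theta$. This gives a matrix $x'\ge0$ with volumes $f$ and

$$|x'|=\sum_{a=1}^k(f_a-f_{a-1})_+\le|x|+\sum_{a=1}^k(r_{a-1}-r_a)_+ .$$

Let $e_a=1$ if $r_{a-1}>r_a$ and $e_a=0$ otherwise, with $e_{k+1}=0$. The last sum equals $L^\circ\cdot r$ for $L^\circ_a=e_{a+1}-e_a$. The sums $L^\circ(i)$ telescope and lie in $\{-1,0,1\}$. Since $T-x+x'$ is feasible, (6) follows. ■

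## 3. A Test Algorithm

The test has two parts. A scan over all intervals looks for an error shared by neighboring links, and a quadratic statistic looks for errors that vary from link to link.

The ingredients have precedents. Scanning over intervals is used in [7], and products of independent observations in [5]. Weights computed from a separate part of the sample appear in [6], and a regularized covariance matrix obtained in this way in [8]. What has to be shown here is that the two parts together control $\Delta$.

Fix an error probability $0<\alpha<1$ and put

$$\gamma=\alpha/3,\qquad\Lambda=16\log(2k^2/\gamma),\qquad h=\lceil\log_2k\rceil+1 .$$

For $j=0,\dots,h-1$, partition the chain from the left into groups of $2^j$ links, the last group being possibly shorter. There are at most $3k$ groups in all. Define a matrix $D$ of artificial trips by placing a demand $2h\Lambda$ on each group of each partition.

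Every interval is a disjoint union of at most $2h$ groups. The Cauchy-Schwarz inequality gives the first of the following bounds, and the other two are immediate:

$$L(i)^2\le\frac1\Lambda\sum_{i'\in I}D_{i'}L(i')^2,\qquad|D|\le6h\Lambda k,\qquad\sum_{i\in I}D_i\,|i\cap A|^2\le B|A|^2.\tag{7}$$

Here $B=2h^2\Lambda$ and $A$ is any set of links.

**Algorithm 1:**

**STEP 0:** Assign each surveyed trip independently and uniformly to one of three matrices $t^1,t^2,t^3$. Replace $V$ by $V/3$.

**STEP 1:** Compute

$$H=\sum_i(t^1_i+D_i)\,n_in_i^{\mathsf T},\qquad u=\sum_it^2_in_i-V,\qquad u'=\sum_it^3_in_i-V .$$

**STEP 2:** For each interval $W\in I$ do:

a) Among the vectors supported on $W$ whose components sum to one, find the vector $L^W$ that minimizes $L^{\mathsf T}HL$. Let $\sigma_W^2$ be the minimum.

b) If $L^W\cdot u>\sqrt\Lambda\,\sigma_W$, reject and **STOP**.

**STEP 3:** If $u^{\mathsf T}H^{-1}u'>2\sqrt{k/\gamma}$ then reject, else accept. **STOP**.

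The matrix $H$ is positive definite, because every single link is a group. Step 2a) amounts to solving one linear system.

The matrices $t^1,t^2,t^3$ are independent and Poisson distributed with mean $T/3$. Since $\Delta$ is homogeneous in $(T,V)$, we lose only a constant factor by writing $T$ and $V$ for $T/3$ and $V/3$ in the proofs of this section. Then $u$ and $u'$ have mean $r$ and covariance matrix $\Sigma=\sum_iT_in_in_i^{\mathsf T}$. Define

$$G=\sum_i(T_i+D_i)\,n_in_i^{\mathsf T},\qquad\|L\|^2=L^{\mathsf T}GL,\qquad\chi=r^{\mathsf T}H^{-1}r .$$

**Proposition 2:** For every $T\ge0$, the following hold simultaneously with probability at least $1-\alpha$:

$$\tfrac12G\preceq H\preceq\tfrac32G,\tag{8}$$

$$|L^W\cdot(u-r)|\le\sqrt\Lambda\,\sigma_W,\qquad W\in I,\tag{9}$$

$$|u^{\mathsf T}H^{-1}u'-\chi|\le2\sqrt{(k+\chi)/\gamma}.\tag{10}$$

**Proof:** We use Theorem 3.6 of Tropp [14]. It states that for independent symmetric random matrices $Z_i$ and $\theta>0$,

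$$\text{Prob}\Big[\lambda_{\max}\Big(\sum_iZ_i\Big)\ge s\Big]\le e^{-\theta s}\operatorname{tr}\exp\Big(\sum_i\log E\,e^{\theta Z_i}\Big).$$

Let $X_i=G^{-1/2}n_in_i^{\mathsf T}G^{-1/2}$ and $Z_i=\pm(t_i^1-T_i)X_i$. By (7) we have $0\preceq X_i\preceq\mathrm{Id}/\Lambda$, and clearly $\sum_iT_iX_i\preceq\mathrm{Id}$. Since $e^x-1-x\le x^2$ for $|x|\le1$, we obtain for $\theta\le\Lambda$

$$\log E\,e^{\theta Z_i}=T_i\big(e^{\pm\theta X_i}-\mathrm{Id}\mp\theta X_i\big)\preceq\theta^2T_iX_i/\Lambda .$$

Taking $s=1/2$ and $\theta=\Lambda/4$ shows that (8) fails with probability at most $2ke^{-\Lambda/16}\le\gamma$.

Now condition on a value of $t^1$ for which (8) holds. The vector $L=L^W/\sigma_W$ has $\|L\|^2\le2$. Thus $\sum_iT_iL(i)^2\le2$ and, by (7), $|L(i)|\le\sqrt{2/\Lambda}$. For $\theta=\sqrt\Lambda/4$ it follows that

$$E\,e^{\pm\theta L\cdot(u-r)}=\exp\sum_iT_i\big(e^{\pm\theta L(i)}-1\mp\theta L(i)\big)\le e^{2\theta^2}.$$

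By Markov's inequality and a union bound, (9) fails with probability at most $2k^2e^{-\Lambda/8}\le\gamma$.

Finally, $u^{\mathsf T}H^{-1}u'$ has mean $\chi$. Since $\Sigma\preceq2H$, its variance is

$$\operatorname{tr}\big((H^{-1}\Sigma)^2\big)+2r^{\mathsf T}H^{-1}\Sigma H^{-1}r\le4k+4\chi .$$

By Chebyshev's inequality, (10) fails with probability at most $\gamma$. ■

**Proposition 3:** Algorithm 1 rejects any feasible matrix with probability at most $\alpha$. There is a constant $C_\alpha$, depending only on $\alpha$, such that it rejects with probability at least $1-\alpha$ whenever

$$\Delta(T)>C_\alpha\big(k\log^2k+k^{1/4}|T|^{1/2}\big).\tag{11}$$

**Proof:** If $r=0$, then (9) and (10) imply acceptance, which proves the first claim. For the second, we suppose that (8)-(10) hold and that the algorithm accepts, and we bound $\Delta(T)$.

Acceptance in step 3, together with (10), gives $\chi\le4\sqrt{k/\gamma}+2\sqrt{\chi/\gamma}$, and hence $\chi\le12\sqrt k/\gamma$. By the Cauchy-Schwarz inequality and (8),

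$$L\cdot r\le\kappa\|L\|\quad\text{for all }L,\qquad\text{where }\kappa=5k^{1/4}\gamma^{-1/2}.\tag{12}$$

Acceptance in step 2, together with (9), gives $L^W\cdot r\le2\sqrt\Lambda\,\sigma_W$. If $A$ is a non-empty subset of $W$, then $1_A/|A|$ is a candidate in step 2a). Using (8) and putting $\lambda=3\sqrt\Lambda$, we obtain

$$|A|\,\|L^W\|\le2\|1_A\|,\qquad|A|\,L^W\cdot r\le\lambda\|1_A\|.\tag{13}$$

Take $S$, $R$ and $L^\circ$ from Proposition 1. The main task is to bound $R$, for which we may assume that $S$ is not empty. For $A\subseteq S$, let $\pi(A)$ be the total demand of the pairs that use exactly one link of $S$, this link being in $A$. Let

$$\omega(A)=|A|\sum_{a\in A}(r_a+B).$$

Both $\pi$ and $\omega$ increase with $A$. The function $\pi$ is additive, and $\pi(S)\le|T|$. For the pairs that use several links of $S$ we apply $|i\cap A|^2\le|A|\,|i\cap A|$ and $\ell_a\le r_a$. With (7) this yields

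$$\|1_A\|^2\le\pi(A)+\omega(A).\tag{14}$$

We cut $S$, from left to right, into runs $A_1,\dots,A_J$. A run starts with the first unused element of $S$. It absorbs the next element for as long as the enlarged run satisfies $\omega\le\pi$. Every run is therefore a single link or satisfies $\omega(A_j)\le\pi(A_j)$.

For $j<J$, let $A_j^+$ be $A_j$ together with the first element of $A_{j+1}$. Then $\pi(A_j^+)<\omega(A_j^+)$, so that $\|1_{A_j}\|^2\le2\omega(A_j^+)$. For the last run put $A_J^+=A_J$ and use $\pi(A_J)\le|T|$. Each link belongs to at most two of the sets $A_j^+$. The Cauchy-Schwarz inequality then gives

$$\sum_j\|1_{A_j}\|\le|T|^{1/2}+\sqrt2\sum_j\omega(A_j^+)^{1/2}\le|T|^{1/2}+3\sqrt{k(R+kB)}.\tag{15}$$

Let $W_j$ be the smallest interval containing $A_j$. These intervals are disjoint. Define

$$L_j=1_{A_j}-|A_j|\,L^{W_j},\qquad L=\sum_jL_j .$$

If $A_j$ is a single link, then $L_j=0$. Otherwise (13) and (14) give $\|L_j\|^2\le9\|1_{A_j}\|^2\le18\pi(A_j)$.

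The components of $L_j$ sum to zero. Hence $L_j(i)=0$ unless $W_j$ contains the first or the last link of $i$, and for each $i$ at most two of the numbers $L_j(i)$ are non-zero. It follows that

$$\|L\|^2\le2\sum_j\|L_j\|^2\le36|T| .$$

Combining this with (12), (13) and (15), we find

$$R=L\cdot r+\sum_j|A_j|\,L^{W_j}\cdot r\le(6\kappa+\lambda)|T|^{1/2}+3\lambda\sqrt{kR}+3\lambda k\sqrt B .$$

Since $3\lambda\sqrt{kR}\le R/2+9\lambda^2k/2$, we conclude that

$$R\le(12\kappa+2\lambda)|T|^{1/2}+9\lambda^2k+6\lambda k\sqrt B .$$

For the other term in (6), the bounds (7) and (12) give $L^\circ\cdot r\le\kappa\,(|T|+6h\Lambda k)^{1/2}$. For fixed $\alpha$ we have $\kappa=O(k^{1/4})$, $h=O(\log k)$, $\lambda^2=O(\log k)$ and $\lambda\sqrt B=O(\log^2k)$. Thus (6) contradicts (11) for a suitable $C_\alpha$. ■

Taking $\alpha=0.1$ proves the upper bound in (4). Note that the algorithm does not need to know $\tau$.

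## 4. Limits on the Power of Any Test

We construct two random matrices. The first is always feasible. The second overloads a stretch of the chain by a small constant amount, and on many links the excess consists entirely of single-link trips. Longer trips are placed on a hierarchy of intervals so that the two matrices produce almost the same survey.

**Proposition 4:** Let $m\ge2$ and $b\ge100N$ be integers, where $N=2m+1$. If $k\ge b^m$ and $\tau\ge2b^{m-2}$, then

$$\rho(k,\tau)\ge b^{m-2}N^{-5m/2}.\tag{16}$$

**Proof:** Let $U+N$ be binomial with parameters $2N$ and $1/2$. Then $U$ is even with probability $1/2$. Let $\nu$ be the law of $U^2$ given that $U$ is even, and $\mu$ its law given that $U$ is odd. The difference of order $2N$ of a polynomial of lower degree vanishes, so that

$$\sum_{j=-N}^N(-1)^j\binom{2N}{N+j}j^{2s}=0,\qquad s=0,\dots,N-1 .$$

Hence $\nu$ and $\mu$ have the same moments up to order $2m$. The law $\mu$ is supported in $[1,N^2]$. The law $\nu$ is supported in $[0,N^2]$ and has at zero an atom of mass

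$$p=2\binom{2N}{N}4^{-N}\ge N^{-1/2}.$$

*The matrices.* Divide the first $b^m$ links recursively into $b$ equal intervals. This gives a tree whose nodes are O-D pairs. The root has depth $0$, and the single links are the leaves, at depth $m$. We write $W^*$ for the parent of $W$. Put

$$v=b^{-2},\qquad g_d=N^{-2(m-1-d)},\quad d=0,\dots,m-1 .$$

We attach a number $y_W$ to each node, from the root downwards:

- At the root, $y=g_0$ for the first matrix and $y=0$ for the second.
- At a node $W$ of depth $d$, with $1\le d\le m-1$, set $y_W=g_{d-1}X_W$. Here $X_W$ is drawn from $\nu$ if $y_{W^*}=0$ and from $\mu$ if $y_{W^*}>0$, independently given the values at smaller depths.
- At the leaves, $y=1$.

At depth $d<m$ we have $0\le y_W\le g_d\le1$. Also $y_W\ge y_{W^*}$ at every node other than the root. For these nodes we may therefore define

$$T_W=v\,(y_W-y_{W^*}),$$

all other demands being zero. The demands on a link telescope to $v(1-y_{\rm root})$. We prescribe $V_a=v(1-g_0)$ on these $b^m$ links and zero on the others, so that the first matrix is always feasible. Both matrices have total at most $vb^m\le\tau/2$.

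Finally, add $\tau/(2k)$ to every $V_a$ and to every single-link demand. The volumes are then positive and the totals lie in $[\tau/2,\tau]$. This leaves the right side of (5) unchanged, and it adds the same independent noise to both surveys. We may therefore ignore it below.

*The second matrix is far from feasible.* Let $Z$ be the number of nodes of depth $m-1$ with $y=0$. Each of the $bZ$ links below them has single-link demand $v=V_a+vg_0$. The nodes with $y=0$ form a branching process with binomial $(b,p)$ offspring. Therefore

$$EZ=(bp)^{m-1},\qquad\frac{\operatorname{Var}Z}{(EZ)^2}\le\sum_{j\ge1}(bp)^{-j}=\frac1{bp-1}\le\frac1{200}.$$

With probability at least $0.98$ we have $Z\ge EZ/2$, and then (5) gives

$$\Delta(T)\ge\tfrac12\,vg_0\,b^mp^{m-1}\ge b^{m-2}N^{-5m/2}.\tag{17}$$

*The two surveys are almost identical in law.* We generate the survey in two stages. Each node $W$ other than the root receives an independent Poisson number $M_W$ of marks, with mean $v$, independently of all the $y$'s. Each mark then becomes a trip with probability $y_W-y_{W^*}$.

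For a node $W$ that is not a leaf, let $c_W$ be the total number of marks on its children. It is Poisson distributed with mean $1/b$. Let $\mathcal E$ be the event that $c_{\rm root}=0$ and that $c_W\le m$ for all such $W$. Then

$$\text{Prob}[\text{not }\mathcal E]\le b^{-1}+b^m\,b^{-(m+1)}=2/b .$$

Fix mark numbers in $\mathcal E$ and a value of the sample matrix $t$. Let $W$ have depth $d\le m-1$, and let $y\in[0,g_d]$. Denote by $F_W(y)$ the conditional probability, given the marks and $y_W=y$, of observing the fixed counts on all proper descendants of $W$. We claim that

$$F_W\text{ is a polynomial of degree at most }c_W.\tag{18}$$

Write $\beta_W(x)=\binom{M_W}{t_W}x^{t_W}(1-x)^{M_W-t_W}$, taken as zero if $t_W>M_W$. This is a polynomial of degree at most $M_W$. If $d=m-1$, then $F_W(y)$ is the product of $\beta_{W'}(1-y)$ over the children $W'$ of $W$, and (18) holds.

If $d<m-1$, then

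$$F_W(y)=\prod_{W'\text{ child of }W}E\big[\beta_{W'}(g_dX-y)\,F_{W'}(g_dX)\big],$$

where $X$ has law $\nu$ if $y=0$ and law $\mu$ if $y>0$. By induction, the expression in brackets is a polynomial in $X$ of degree at most $M_{W'}+c_{W'}\le2m$. Its expectation is thus the same under $\nu$ and $\mu$, and we may use $\mu$ for every $y$, including $y=0$. The factor belonging to $W'$ is then a polynomial in $y$ of degree at most $M_{W'}$. This proves (18).

Since $c_{\rm root}=0$, the function $F_{\rm root}$ is constant. Given marks in $\mathcal E$, the two surveys consequently have exactly the same law. Their total variation distance is at most $2/b\le0.01$.

A test that rejects feasible matrices with probability at most $0.1$ therefore rejects the second matrix with average probability at most $0.11$. If it had power $0.9$ whenever (17) holds, this average would be at least $0.9\times0.98$. This contradiction proves (16). ■

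In the second matrix, the error $r_a$ is the same on all $b^m$ links and is smaller than one. A single negative demand would remove it. The lower bound is thus due to the constraints (2).

**Proposition 5:**

a) For every integer $m\ge3$ there is a number $\tau_m$ such that

$$\rho(k,\tau)\ge\tfrac14(2m+1)^{-5m/2}\,\tau\qquad\text{whenever }\tau_m\le\tau\le k^{1-2/m}.$$

b) There is an absolute constant $C$ such that, for $k$ large and $\tau\ge k$,

$$\rho(k,\tau)\ge k\,e^{-C\sqrt{\log k\,\log\log k}} .$$

**Proof:** For a), apply Proposition 4 with $b=\lfloor(\tau/2)^{1/(m-2)}\rfloor$. Then $b^m\le k$ and $2b^{m-2}\le\tau$. For large $\tau$ we also have $b\ge100N$ and $b^{m-2}\ge\tau/4$.

For b), take $m=\lceil(\log k/\log\log k)^{1/2}\rceil$ and $b=\lfloor k^{1/m}\rfloor$. The conditions of Proposition 4 hold for large $k$, and $b^{m-2}\ge2^{-m}k^{1-2/m}$. Both $(\log k)/m$ and $m\log N$ are $O(\sqrt{\log k\,\log\log k})$. ■

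The remaining term of (4) comes from the standard argument with random signs [11], which we include for completeness.

**Proposition 6:** If $\tau\ge\sqrt k$, then $\rho(k,\tau)\ge k^{1/4}\tau^{1/2}/6$.

**Proof:** Let $V_a=v=\tau/k$, and let the feasible matrix have the single-link demands $v$ only. Put $x=\frac12v^{1/2}k^{-1/4}$, so that $x\le v$. Form $\lfloor k/2\rfloor$ disjoint pairs of links. In each pair, independently and in random order, replace the two demands by $v+x$ and $v-x$. By (5), the resulting matrix has $\Delta\ge x\lfloor k/2\rfloor\ge k^{1/4}\tau^{1/2}/6$.

Under the feasible matrix, the likelihood ratio of this mixture has second moment

$$\cosh(2x^2/v)^{\lfloor k/2\rfloor}\le e^{kx^4/v^2}=e^{1/16}.$$

The total variation distance between the two surveys is therefore at most $\frac12(e^{1/16}-1)^{1/2}<0.13$, which excludes the required test. ■

Propositions 3, 5b) and 6 together prove (4).

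## 5. The Likelihood Ratio Statistic

The statistic proposed in [13] is

$$Y=2\min_{T'\text{ feasible}}\ \sum_i\Big(T'_i-t_i+t_i\log\frac{t_i}{T_i'}\Big).\tag{19}$$

Its null distribution depends on the unknown matrix, and a critical value has to allow for the least favorable one. As we now show, this costs a power of $k$ in the detectable distance.

**Proposition 7:** Let $k$ be large, $\tau\ge k$ and $V_a=\tau/2$ for all $a$. There are matrices $T^0$ and $T^1$, both with total $\tau$, such that $T^0$ is feasible and

$$\Delta(T^1)\ge\sqrt{(k-1)\tau}/100,$$

with the following property. For every critical value $y_0$, the test $Y>y_0$ either rejects $T^0$ with probability at least $0.9$, or rejects $T^1$ with probability at most $0.1$.

**Proof:** Number the nodes $0,\dots,k$ and index the O-D pairs by their end nodes. Put $K=k-1$, $v=\tau/2$ and $x=\sqrt{K\tau}/100\le v$. The non-zero demands are

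$$T^0_{0j}=T^0_{jk}=v/K,\quad j=1,\dots,K,\qquad\text{and}\qquad T^1_{01}=v+x,\quad T^1_{1k}=v-x .$$

The matrix $T^0$ is feasible. The matrix $T^1$ has the error $x$ on the first link, so $\Delta(T^1)\ge x$.

Under $T^1$, we insert $T'_{01}=T'_{1k}=v$ in (19) and use $v-t+t\log(t/v)\le(t-v)^2/v$. This gives $EY\le4+8x^2/\tau$. Hence

$$\text{Prob}[\,Y\ge K/100\,]\le0.08+400/K .$$

Under $T^0$ we use the dual of (19). If $1+L(i)>0$ for all $i$, then

$$Y/2\ge\sum_it_i\log(1+L(i))-L\cdot V .$$

Let $\xi_j=t_{0j}-t_{jk}$ and $X=\sum_j|\xi_j|$. If $|t|>0$, put $s=X/(4|t|)\le1/4$ and choose $L_a=\phi_a-\phi_{a-1}$, where $\phi_0=\phi_k=0$ and $\phi_j=s\operatorname{sign}\xi_j$ otherwise. Then $L\cdot V=0$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$Y\ge2\,(sX-s^2|t|)=\frac{3X^2}{8|t|}.$$

The $\xi_j$ are independent, with $E\xi_j^2=2v/K$ and $E\xi_j^4=2v/K+12(v/K)^2$. Hölder's inequality gives $E|\xi_j|\ge(E\xi_j^2)^{3/2}(E\xi_j^4)^{-1/2}$. As $v\ge K/2$, it follows that

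$$(EX)^2\ge\frac{4v^2}{1+6v/K}\ge\frac{vK}2,\qquad\operatorname{Var}X\le2v .$$

By Chebyshev's inequality, $X\ge EX/2$ and $|t|\le4v$ hold together with probability at least $1-17/K$. In that case $Y\ge3K/256>K/100$. The proposition follows by distinguishing $y_0<K/100$ from $y_0\ge K/100$. ■

At $\tau=k^{3/2}$, for instance, such a test misses distances of order $k^{5/4}$, while Algorithm 1 detects distances of order $k\log^2k$.

## 6. Model Extensions

Spiess also considers the case in which $V$ is unknown and one observes Poisson counts $v_a$ with means $V_a$. These counts are independent of each other and of $t$. To adapt Algorithm 1, split them in step 0 into three parts $v^1,v^2,v^3$. Then add $\operatorname{diag}(v^1)$ to $H$, and use $v^2$ and $v^3$ in place of $V$ in $u$ and $u'$.

**Proposition 8:** For the modified algorithm, Proposition 3 holds with $|T|$ replaced by $|T|+|V|$, where $|V|=\sum_aV_a$. The lower bounds of Propositions 4-6 remain valid, with instances that satisfy $|V|\le\tau$.

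**Proof:** Treat the count on link $a$ as one more Poisson element, with mean $V_a$ and vector $-n_{\{a\}}$. The vectors $u$ and $u'$ still have mean $r$, and $\operatorname{diag}(V)$ is added to $\Sigma$ and to $G$. The first bound in (7) covers the new elements, so Proposition 2 is unchanged.

In the proof of Proposition 3, the new elements enter $\|\cdot\|$ exactly as single-link demands do. They add $\sum_{a\in A}V_a$ to $\pi(A)$ and at most $|V|$ to $\|L^\circ\|^2$, and they do not affect $\ell_a$. This gives the first claim.

In each construction of Section 4, the vector $V$ is fixed and $|V|\le\tau$. The counts have the same law under both hypotheses and carry no information. ■

## 7. Conclusions

For a chain of $k$ links and a survey of about $\tau\ge k$ trips, the smallest distance from the feasible set that can be detected in the worst case is $k+k^{1/4}\tau^{1/2}$, up to a factor $k^{o(1)}$. For $\tau\ge k^{3/2}\log^4k$, the chain is as easy to test as a given distribution on $k$ points, up to a constant factor. For smaller surveys non-negativity becomes the obstacle, because short trips that overload the links can be concealed by a hierarchy of longer trips that are rarely sampled. A fixed critical value for the likelihood ratio statistic does not attain the optimal order in large surveys.

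The results concern chains, and no attempt has been made to optimize the constants. Two points remain open even for chains. The first is the factor $k^{o(1)}$ between the two sides of (4). The second is the exact exponent of $k$ in the survey size needed for a fixed relative distance $\varepsilon$. Propositions 3 and 5 show that this exponent is at most one and tends to one as $\varepsilon$ tends to zero, but they do not determine it.
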